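# Approximately Group-Stable Schedules in Symmetric Additively Separable Hedonic Games: Existence, Tightness, and Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Partitions that resist group deviations need not exist, and known regret bounds for learning them assume that they do. We ask what a coordinator who forms coalitions repeatedly can guarantee in *every* symmetric additively separable hedonic game, with utilities of either sign. A single partition guarantees no finite multiplicative approximation, already against groups of four agents. We show that time-sharing does. Every such game has a *schedule*, a distribution over partitions, under which no group of at most $k$ agents can multiply its total expected utility by more than $9k/2$. The group may see each partition before deviating and may join existing coalitions. This factor is optimal up to a constant: for every $k\ge17$ there is a game, with sufficiently many agents, in which every schedule lets some such group multiply the expected utility of each member by more than $(k-1)/16$. For unknown bounded utilities and subgaussian semi-bandit feedback, we attain the factor $9k/2$ with regret $\widetilde O(\sqrt T)$ in $T$ rounds. The algorithm runs in polynomial time for fixed $k$ and needs no stability margin or optimization oracle. We also obtain regret $\widetilde O(T^{2/3})$ under coalition-level feedback and, against a finite family of deviation plans, regret $O(\sqrt T)$ under semi-bandit feedback when utilities change adversarially.

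## 1 Introduction

A hospital redraws its ward teams every month. Some colleagues work well together and others get in each other's way, and the manager finds out which only from noisy evaluations. It may be that every arrangement leaves a few employees who could all do better by trading places. The manager, however, need not choose one arrangement for good. She can rotate among several, and employees can judge the rota by how they fare over the year. How much stability can a rota provide, and can a good one be learned?

We study these questions in hedonic games [12] with symmetric additively separable utilities [6]. Cohen and Wooldridge [10] introduced the online learning of $k$-strongly Nash stable partitions [5] in this model. Their learner has logarithmic regret if some partition is stable with a positive margin and a max-min problem over all partitions is solved exactly. Stable partitions need not exist [3], and they note that their regret is then linear for every learner. This leaves open what a coordinator can promise on an arbitrary instance.

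**Our Contributions.** We measure stability by the factor by which a deviating group can multiply its average utility. For groups of at most $k$ agents and an unrestricted number $n$ of agents, we show that the best factor achievable in all symmetric games is $\Theta(k)$.

- *Existence.* Every game has a schedule with factor $9k/2$, independently of $n$, even if the deviators can make side payments (Theorem 3.1). For a single partition no finite factor is possible once $k\ge4$ (Observation 1).
- *Tightness.* For $k\ge17$, some games have no schedule with factor $(k-1)/16$, even without side payments (Theorem 3.3).
- *Learning.* For utilities in $[-1,1]$ and subgaussian semi-bandit feedback, the factor $9k/2$ is attained on every instance with regret $\widetilde O(k^{5/2}n\sqrt T)$ at a fixed noise level. Each round takes $n^{O(k)}\sqrt T$ arithmetic operations (Theorem 4.1). Section 5 treats coalition-level feedback and changing preferences.

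Our guarantees are approximate and concern average utilities. On instances with a positive margin, they do not imply the exact guarantees of [10].

**Related Work.** Rahn and Schäfer [21] study outcomes from which no $k$ players can all gain a factor $\alpha$. They prove existence for $\alpha=2$ when pairwise payoffs are symmetric and *nonnegative*; see also [1]. Multiplicative relaxations of the core, where deviators can only form a new coalition, appear in [11, 13]. We know of no earlier finite guarantee for signed utilities when groups of any fixed size may join existing coalitions.

Correlated play that resists groups was studied by Moreno and Wooders [20]. Bachrach et al. [4] observe that its non-existence rules out no-regret dynamics for groups in general games. Measuring a group by its total utility follows Hoefer [16]. Liu et al. [19] compute distributions that minimize the additive gain of a group, in time exponential in a treewidth parameter, whereas we bound the achievable gain. Earlier online learning of stable hedonic partitions addresses unilateral deviations [9].

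Our reduction to weighted deviations follows the minimax proof of Hart and Schmeidler [15] and its online counterpart [14]. Solving an optimistic version of the game is an idea used for matching markets by Jagadeesan et al. [17].

## 2 Preliminaries

Let $N=\{1,\dots,n\}$ with $n\ge2$. A *symmetric additively separable hedonic game* (ASHG) is given by real numbers $v_{ij}=v_{ji}$ for $i\ne j$. We write $i\sim_\pi j$ if the distinct agents $i,j$ share a coalition of the partition $\pi$. Agent $i$ has utility $u_i(\pi)=\sum_{j\sim_\pi i}v_{ij}$, and $\pi$ is *individually rational* if all utilities are nonnegative. We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

A *group* is a nonempty set $C\subseteq N$ with $|C|\le k$. A *deviation* of $C$ from $\pi$ is any partition with the same restriction to $N\setminus C$ as $\pi$. Members may thus stay, join other coalitions, or form new ones. This includes all deviations considered in [10]. A *plan* of $C$ is a possibly randomized map $\delta$ that sends each $\pi$ to a deviation from $\pi$. A *schedule* is a distribution $\mu$ over partitions.

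**Definition 1 (Stable Schedule).** For $\alpha\ge1$, a schedule $\mu$ is *$(\alpha,k)$-stable* if, for every group $C$ and plan $\delta$, some $i\in C$ satisfies
$$\mathbb E_{\pi\sim\mu}[u_i(\delta(\pi))]\le\alpha\,\mathbb E_{\pi\sim\mu}[u_i(\pi)].$$
A plan with no such member *blocks* $\mu$.

An agent can always leave, so expected utilities in a stable schedule are nonnegative. To allow side payments, put $U_C(\pi)=\sum_{i\in C}u_i(\pi)$, let $\mathrm{Dev}_C(\pi)$ be the maximum of $U_C$ over the deviations of $C$ from $\pi$, and define the *excess*
$$g_C(\pi,\mathbf v):=\mathrm{Dev}_C(\pi)-\alpha\,U_C(\pi).$$

**Definition 2 (Sum-Stable Schedule).** A schedule $\mu$ is *$(\alpha,k)$-sum-stable* if $\mathbb E_{\pi\sim\mu}[g_C(\pi,\mathbf v)]\le0$ for every group $C$.

Sum-stability implies stability. We prove existence for the stronger notion and the lower bound for the weaker one.

With signed utilities, the existence of any finite factor depends on symmetry. Suppose agent 1 values agent 2 at $1$, and agent 2 values agent 1 at $-1$. A stable schedule must always separate them, and then agent 1 blocks by joining agent 2. Time-sharing is also necessary.

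**Observation 1.** *For every $\alpha\ge1$, there is a symmetric ASHG with seven agents in which every partition $\pi$ has a deviation $\pi'$ by at most four agents, each of whom satisfies $u_i(\pi')>\max\{u_i(\pi),\alpha u_i(\pi)\}$.*

The game is given in Appendix A.

In the learning problem, $v_{ij}\in[-1,1]$ is unknown, and the learner forms partitions $\pi^1,\dots,\pi^T$ for a known horizon $T$. Under *semi-bandit feedback*, it observes $v_{ij}$ plus noise whenever $i\sim_{\pi^t}j$. As in [10], the noises are centered, $\sigma^2$-subgaussian, independent, and identically distributed over time. The *$(\alpha,k)$-regret* is
$$\mathcal R^\alpha_T:=\max_C\sum_{t=1}^Tg_C(\pi^t,\mathbf v).$$
Each group is credited with its best deviation in every round. The empirical distribution of the partitions formed satisfies Definition 2 up to the additive error $\mathcal R_T^\alpha/T$.

## 3 The Optimal Factor for Stable Schedules

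**Theorem 3.1 (Existence).** *For every $k\ge1$, every symmetric ASHG has a $(9k/2,k)$-sum-stable schedule supported on individually rational partitions.*

By the minimax theorem, it suffices to answer each weighting of the groups with one partition. The following lemma does so constructively, and is also the main step of our learner.

**Lemma 3.2 (Weighted Stability).** *Let $\alpha=9k/2$, let $\mathbf v$ be symmetric with entries in $[-1,1]$, let $y$ be a distribution over groups with full support, and let $\varepsilon\in(0,1]$. In $n^{O(k)}/\varepsilon$ arithmetic operations, one can find an individually rational partition $\pi$ with $\sum_Cy_C\,g_C(\pi,\mathbf v)\le\varepsilon$.*

*Proof sketch.* Maximizing welfare fails because of enemies inside a group. Their enmity lowers the group's total utility twice, but it counts only once in the pair weight that is lost when they leave. We therefore inflate each negative utility $v_{ij}$ by a factor $1/(1-p_{ij})$ and take a local optimum of the inflated game. True utilities then exceed inflated ones by enough to cover the discrepancy. Inflation also makes deviations look worse than they are. We correct for this by letting the deviators expel each outsider with a suitable probability. The expelled agents have enemies of their own, which calls for further inflation. This feedback converges when $\alpha=9k/2$ (Appendix B).

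**Theorem 3.3 (Lower Bound).** *For every $k\ge17$, there is a symmetric ASHG with no $(\alpha,k)$-stable schedule for any $1\le\alpha\le(k-1)/16$.*

*Proof sketch.* One agent, the resident, shares a room with at most one of many candidates. The candidates form $3k$ pools of $k-1$ agents each, and pool $\ell$ has enmity $\ell$ with the resident. Auxiliary agents offset this enmity in any stable schedule, but they do not react to a deviation. A candidate can persuade the whole pool below her to give up the seat. Stability therefore forces each pool to hold the seat roughly at least twice as often as the previous one, which pushes the schedule to the top pool. There, the resident and the top pool all gain by taking turns to leave (Appendix C).

## 4 An Optimistic Algorithm under Semi-Bandit Feedback

Optimism alone can fail for exact stability [10, Appendix E]. For our objective it suffices, since Lemma 3.2 applies to every optimistic estimate of the game. Put $\alpha=9k/2$ and $G=(1+\alpha)kn$, so that $|g_C|\le G$.

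**Algorithm 1** (Optimistic Group Reweighting)

*Input:* $n,k,T,\sigma$ and $\rho\in(0,1)$. Set $\beta=\sqrt{2k\ln n/T}/G$. In each round $t$:

1. If the pair $\{i,j\}$ has been observed $m\ge1$ times, let $\bar v^t_{ij}$ be its empirical mean plus $b_m:=\sigma\sqrt{2\ln(n^2T/\rho)/m}$, clipped to $[-1,1]$. Otherwise set $\bar v_{ij}^t=1$.
2. Let $y^t_C$ be proportional to $\exp\big(\beta\sum_{s<t}g_C(\pi^s,\bar{\mathbf v}^s)\big)$.
3. Form the partition $\pi^t$ that Lemma 3.2 returns for $\bar{\mathbf v}^t$, $y^t$ and $\varepsilon=T^{-1/2}$, and record the feedback.

**Theorem 4.1 (Regret Bound).** *On every symmetric ASHG with utilities in $[-1,1]$, Algorithm 1 uses $n^{O(k)}\sqrt T$ arithmetic operations per round and, with probability at least $1-\rho$, satisfies*
$$\mathcal R_T^{9k/2}=O\Big(k^2n\sqrt{T\big(k\log n+\sigma^2\log(nT/\rho)\big)}\Big).$$
*Conversely, if $k\ge17$ and $1\le\alpha\le(k-1)/16$, there are such a game and a constant $c>0$ for which every sequence of partitions has $\mathcal R^\alpha_T\ge cT$.*

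*Proof sketch.* Exponential weights turn the weighted guarantee of Lemma 3.2 into a guarantee for each group in the optimistic games. Optimism can only increase $\mathrm{Dev}_C$. The error in $U_C$ involves only pairs that share a coalition, and these pairs are observed (Appendix D.1).

## 5 Coalition-Level Feedback and Changing Preferences

Under *coalition-level bandit feedback* [10], each agent reports only her total utility, with independent centered $\sigma^2$-subgaussian noise.

**Theorem 5.1 (Coalition-Level Feedback).** *Under this feedback, a learner with the running time of Algorithm 1 satisfies, on every symmetric ASHG with utilities in $[-1,1]$ and with probability at least $1-\rho$,*
$$\mathcal R_T^{9k/2}=O\Big(k^2n\Big[n+\sqrt{Tk\log n}+\big(n\sigma^2T^2\log(n/\rho)\big)^{1/3}\Big]\Big).$$

Now let an adversary choose symmetric utilities $v^t_{ij}\in[-1,1]$ in each round, knowing the history but not the learner's current random draw. Feedback is semi-bandit. The noise need only have conditional mean zero and conditional variance at most $\sigma^2$.

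**Theorem 5.2 (Changing Preferences).** *Let $\alpha=9k/2$, and let $\mathcal D$ be a finite family of at least two pairs $(C,\delta)$, where $\delta$ is a deterministic plan of the group $C$. Some randomized learner guarantees*
$$\mathbb E\max_{(C,\delta)\in\mathcal D}\sum_{t=1}^T\big[U^t_C(\delta(\pi^t))-\alpha U_C^t(\pi^t)\big]=O\Big(k^2n\sqrt{(1+\sigma^2)T\log|\mathcal D|}\Big).$$

For example, let each member either follow a named outsider or enter one of $k$ new coalitions. These plans realize every deviation from every partition, and $\log|\mathcal D|=O(k\log n)$. We make no claim about the running time of this learner. The proofs are in Appendices D.2 and D.3.

## 6 Conclusions, Limitations, and Future Work

In symmetric ASHGs, time-sharing lowers the worst-case factor against groups of size $k\ge4$ from infinity to $\Theta(k)$, and this factor can be learned from noisy feedback.

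Several questions remain. The constants $1/16$ and $9/2$ are far apart. The games in Theorem 3.3 have many more than $k$ agents, so the optimal factor for $k$ close to $n$ is open. Their blocking plans let members take turns, so the lower bound does not cover groups that require every member to gain in every round. Finally, we do not claim that our regret rates are optimal.

## A Proof of Observation 1

Fix $K>2\alpha$. The agents are $h$ and $x_a,z_a,s_a$ for $a\in\{1,2\}$. Set
$$v(x_a,s_a)=K,\quad v(z_a,s_a)=K^2,\quad v(z_a,h)=K^3,\quad v(x_a,h)=K^4,$$
and $v(x_1,x_2)=1-K^4$, $v(z_1,z_2)=0$. All other pairs have utility $-3K^4$.

An agent with negative utility can leave, so assume that $\pi$ is individually rational. Then no coalition contains a pair of utility $-3K^4$.

If $h$ is with neither $x_1$ nor $x_2$, then $u_h\le2K^3$ and $u_{x_1}\le K$, and both obtain $K^4$ in $\{h,x_1\}$. Otherwise, neither $z_a$ is with $h$. If some $z_a$ is not with $s_a$, then $u_{z_a}=0$ and $u_{s_a}\le K$, and both obtain $K^2$ in $\{z_a,s_a\}$.

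We may thus assume that $\{z_1,s_1\}$ and $\{z_2,s_2\}$ are coalitions. If only one $x_a$ is with $h$, the other is alone and obtains $1$ by joining them. If both are with $h$, let $x_a$ and $z_a$ exchange places for $a=1,2$. Each $x_a$ goes from $1$ to $K$, and each $z_a$ goes from $K^2$ to $K^3$. ∎

## B Proofs of Lemma 3.2 and Theorem 3.1

Let $\alpha=9k/2$, $\eta=\varepsilon/(3n^2)$ and $\lambda_i=\sum_{C\ni i}y_C>0$. Then $\sum_i\lambda_i\le k$ and $\sum_Cy_CU_C=\sum_i\lambda_iu_i$.

**Choosing the inflation.** Let $\mathcal P$ be the set of symmetric nonnegative arrays $p=(p_{ij})_{i\ne j}$ such that
$$\sum_{j\ne i}(\lambda_i+\lambda_j)p_{ij}\le\lambda_i/2\qquad\text{for all }i.$$
Every $p\in\mathcal P$ satisfies $\sum_jp_{ij}\le1/2$ and $\sum_j\lambda_jp_{ij}\le\lambda_i/2$. Define
$$z_{Cj}=\begin{cases}1&j\in C,\\ \max_{i\in C}p_{ij}&j\notin C,\end{cases}\qquad \nu_i=\sum_Cy_Cz_{Ci},\qquad J_{ij}=\sum_Cy_Cz_{Ci}z_{Cj}.$$
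Bounding the maximum by a sum gives $\sum_jz_{Cj}\le3k/2$ and $\nu_i\le\lambda_i+\sum_j\lambda_jp_{ij}\le3\lambda_i/2$. Consequently,
$$\sum_{j\ne i}J_{ij}\le\frac{9k}{4}\lambda_i=\frac{\alpha\lambda_i}2,\qquad \nu_i+\sum_{j\ne i}J_{ij}\le\alpha\lambda_i.\tag{1}$$

The map $p\mapsto\big(J_{ij}/(\alpha(\lambda_i+\lambda_j))\big)_{i\ne j}$ is monotone, and by (1) it sends $\mathcal P$ into itself. Its iterates from $p=0$ are therefore entrywise nondecreasing. On $\mathcal P$ we have $\sum_{i<j}\alpha(\lambda_i+\lambda_j)p_{ij}\le\alpha k/4$. Hence, within $\lceil\alpha k/\eta\rceil$ iterations, we find $p\in\mathcal P$ with
$$\sum_{i<j}\big(J_{ij}-\alpha(\lambda_i+\lambda_j)p_{ij}\big)^+\le\eta.\tag{2}$$

Fix this $p$. Let $v'_{ij}=v_{ij}$ if $v_{ij}\ge0$, and $v'_{ij}=v_{ij}/(1-p_{ij})$ otherwise. Then $|v'_{ij}|\le2$, and the utilities $u'_i$ of the inflated game satisfy
$$u_i(\pi)=u'_i(\pi)+\sum_{j\sim_\pi i}p_{ij}(v'_{ij})^-.\tag{3}$$

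**Local search.** Let $\Phi(\pi)=\sum_{i<j,\ i\sim_\pi j}v'_{ij}$. The *random move* of a group $C$ at $\pi$ has two parts. First, $C$ performs a deviation $\pi'$ that attains $\mathrm{Dev}_C(\pi)$ in the original game. Then each $j\notin C$ is made a singleton independently with probability $z_{Cj}$.

Start from the partition into singletons, and repeat the following steps.

1. While some agent has $u'_i<0$, make her a singleton.
2. If two agents can raise $\Phi$ by more than $\eta$ by forming a coalition of their own, let them do so. Otherwise, if some random move raises $\Phi$ by more than $\eta$ in expectation, carry out a realization that does at least as well. Otherwise, stop.

Such a realization is found by fixing the independent choices one at a time without lowering the conditional expectation. Step 1 makes at most $n$ moves, each of which raises $\Phi$. Since $|\Phi|\le n^2$, there are $O(n^2/\eta)$ iterations. Each takes $n^{O(k)}$ operations, by enumerating groups and deviations.

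**Analysis of the final partition.** Let $\pi$ be the output, and write $u_i'=u'_i(\pi)$. All $u'_i$ are nonnegative, so $\pi$ is individually rational by (3).

Suppose a set $D$ of agents is rearranged. Then $\Phi$ changes by $\mathrm{new}(D)-\mathrm{old}(D)$, where these are the total $v'$-weights of the pairs that meet $D$ and share a coalition after and before the change. Moreover,
$$\mathrm{old}(D)=\sum_{i\in D}u'_i-\sum_{\substack{i<j\in D\\ i\sim_\pi j}}v'_{ij}\le\sum_{i\in D}u'_i+\sum_{\substack{i<j\in D\\ i\sim_\pi j}}(v'_{ij})^-.\tag{4}$$
Apply the stopping rule and (4) to each pair with $v_{ij}>0$. Together with $u'\ge0$, this gives
$$v_{ij}^+\le u'_i+u'_j+\eta\qquad\text{for all }i\ne j.\tag{5}$$

Now consider the random move of $C$, and let $D$ consist of $C$ and the agents made singletons. We claim that
$$\mathrm{Dev}_C(\pi)\le\mathbb E[\mathrm{new}(D)]+\sum_{i<j}z_{Ci}z_{Cj}v_{ij}^+.\tag{6}$$
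Compare the contributions of a pair with $i\sim_{\pi'}j$ and $i\in C$.

- If $j\notin C$, it contributes $v_{ij}$ on the left and $(1-z_{Cj})v'_{ij}+z_{Cj}v^+_{ij}$ on the right. These agree if $v_{ij}\ge0$. Otherwise $v_{ij}=(1-p_{ij})v'_{ij}\le(1-z_{Cj})v'_{ij}$, because $z_{Cj}\ge p_{ij}$.
- If $j\in C$, it contributes $2v_{ij}$ on the left and $v'_{ij}+v^+_{ij}$ on the right. These agree if $v_{ij}\ge0$. Otherwise $2v_{ij}\le v'_{ij}$, because $p_{ij}\le1/2$.

All remaining terms on the right are nonnegative, which proves (6).

The stopping rule gives $\mathbb E[\mathrm{new}(D)]\le\mathbb E[\mathrm{old}(D)]+\eta$. Combining this with (4)–(6) and averaging over $C$,
$$\sum_Cy_C\mathrm{Dev}_C(\pi)\le\sum_i\Big(\nu_i+\sum_{j\ne i}J_{ij}\Big)u'_i+\sum_{\substack{i<j\\ i\sim_\pi j}}J_{ij}(v'_{ij})^-+n^2\eta.$$
By (1), (2) and $u'\ge0$, the right side is at most
$$\alpha\sum_i\lambda_iu'_i+\alpha\sum_{\substack{i<j\\ i\sim_\pi j}}(\lambda_i+\lambda_j)p_{ij}(v'_{ij})^-+(n^2+2)\eta.$$
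By (3), this is at most $\alpha\sum_i\lambda_iu_i(\pi)+\varepsilon$. This proves Lemma 3.2. ∎

*Proof of Theorem 3.1.* Scale the utilities into $[-1,1]$. Letting $\varepsilon\to0$ shows that
$$\min_{\pi\text{ individually rational}}\ \sum_Cy_C\,g_C(\pi,\mathbf v)\le0\tag{7}$$
for every $y$ with full support, and hence for every $y$ by continuity. The minimax theorem for finite zero-sum games gives the required schedule. ∎

## C Proof of Theorem 3.3

We first show that ASHGs can simulate games in which utilities adapt to the partition but stay fixed during a deviation. We then construct a game of this kind with no stable schedule.

### C.1 Room Games

A *room game* has a finite set $N_0$ of agents, symmetric utilities $w_{ij}\le0$, a set of *incompatible* pairs, and finitely many rooms. Room $r$ has a set of *eligible* agents and a finite set $\Theta_r$ of *modes*. A mode $\theta$ consists of numbers $b^\theta$ and $(a_i^\theta)_{i\in N_0}$, with $a_i^\theta=0$ for ineligible $i$.

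A set $S$ is *admissible* for $r$ if its members are eligible and it contains no incompatible pair. We require that, for every admissible $S$, the *score* $b^\theta+\sum_{i\in S}a^\theta_i$ has a unique maximizer $\theta_r(S)\in\Theta_r$.

A *configuration* assigns disjoint admissible sets $S_r$ to the rooms. An agent $i\in S_r$ has utility
$$a_i^{\theta_r(S_r)}+\sum_{j\in S_r\setminus\{i\}}w_{ij}.$$
An agent in no room is *outside* and has utility $0$. In a deviation, the members of a group relocate so as to produce another configuration, and their utilities are computed *with the modes of the original configuration*. Plans, schedules and stability are defined as before.

**Lemma C.1.** *Let $\alpha\ge1$. If some room game has no $(\alpha,k)$-stable schedule, then some symmetric ASHG has none.*

*Proof.* Let $K=\lceil2\alpha\rceil+1$, and let $A$ bound $|b^\theta|+\sum_i|a^\theta_i|$ over all modes. For a large integer $M$, put $m=M^2$. Asymptotic notation refers to $M\to\infty$ with the room game and $\alpha$ fixed.

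*Construction.* The agents are those of $N_0$, an *anchor* $h_r$ for each room $r$, and $Km$ *supporters* for each mode of each room.

- A supporter of $\theta\in\Theta_r$ has mutual utility $a_i^\theta/m$ with $i\in N_0$, utility $(M+b^\theta)/m$ with $h_r$, and utility $-M/m^2$ with every other supporter of room $r$.
- A pair is *forbidden* if it is incompatible, consists of two anchors, or consists of $h_r$ and an agent of $N_0$ ineligible for $r$. Forbidden pairs have utility $-M^2$.
- Compatible pairs in $N_0$ keep their utility $w_{ij}$. All other pairs have utility $0$.

Suppose that this ASHG has an $(\alpha,k)$-stable schedule $\mu_M$ for every large $M$. Each agent of a forbidden pair has total positive utility $O(M)$ and nonnegative expected utility. Hence some forbidden pair shares a coalition with probability only $O(1/M)$.

*Supporters select the correct modes.* Fix a room $r$, and let $H_r$ be the coalition of $h_r$. For a coalition $S$, let $z_\theta(S)$ be its number of supporters of $\theta$ divided by $m$. Put $Z(S)=\sum_{\theta\in\Theta_r}z_\theta(S)$ and
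$$\gamma_\theta(S)=\sum_{i\in S\cap N_0}a_i^\theta+(M+b^\theta)\mathbb 1\{h_r\in S\}-MZ(S).$$
A supporter of $\theta$ who joins $S$ obtains $\gamma_\theta(S)/m$. One who is already in $S$ has utility $(\gamma_\theta(S)+1/M)/m$. Each supporter of $\theta$ thus has a plan worth at least $\mathbb E[\gamma_\theta(H_r)^+]/m$. Summing the stability conditions of the individual supporters of room $r$ gives
$$K\,\mathbb E\sum_\theta\gamma_\theta(H_r)^+\le\alpha\,\mathbb E\sum_{S\in\pi}\sum_\theta z_\theta(S)\gamma_\theta(S)+O(1/M).\tag{8}$$

A coalition $S\ne H_r$ that meets $N_0$ satisfies
$$\sum_\theta z_\theta(S)\gamma_\theta(S)\le AZ(S)-MZ(S)^2\le\frac{A^2}{2M}-\frac M2Z(S)^2.$$
There are at most $|N_0|$ such coalitions. For every other $S\ne H_r$, the sum equals $-MZ(S)^2$.

In $H_r$, we have $\gamma_\theta=\mathrm{score}_\theta+M(1-Z)$. If $\gamma_\theta>0$, then $z_\theta\le Z\le2$ for large $M$. Hence $K\gamma_\theta^+-\alpha z_\theta\gamma_\theta\ge\gamma_\theta^++z_\theta\gamma_\theta^-$. By (8), the nonnegative random variable
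$$X_r=\sum_\theta\big(\gamma_\theta(H_r)^++z_\theta(H_r)\gamma_\theta(H_r)^-\big)+\sum_{S\ne H_r}Z(S)^2$$
has expectation $O(1/M)$.

Call a partition *typical* if it separates all forbidden pairs and $X_r\le M^{-1/2}$ for every $r$. By Markov's inequality, this has probability $1-o(1)$. A typical partition determines the configuration $S_r=H_r\cap N_0$. Uniformly over typical partitions, the following hold.

- $Z(S)=o(1)$ for every $S\ne H_r$.
- $Z(H_r)=1+o(1)$, since in $H_r$ we have $M(1-Z)-A\le X_r$ and $Z\,(M(Z-1)-A)\le X_r$.
- $z_\theta(H_r)=o(1)$ for $\theta\ne\theta_r(S_r)$. Indeed, $\gamma_\theta(H_r)$ lies below $\gamma_{\theta_r(S_r)}(H_r)\le X_r$ by a fixed positive score gap, while $z_\theta\gamma_\theta^-\le X_r$.

*Passing to the limit.* Along a subsequence, the law of the configuration, conditioned on typicality, converges to a schedule $\mu$ of the room game.

In a typical partition, each $i\in N_0$ has at most her room-game utility plus $o(1)$. For agents outside, this uses $w\le0$. In every partition, her utility is bounded above by a constant. So her expected utility under $\mu_M$ is at most that under $\mu$, plus $o(1)$.

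By assumption, some plan blocks $\mu$. On typical partitions, its group can imitate it by joining the coalitions $H_r$, or by forming singletons instead of going outside. On other partitions, all members form singletons. Their expected utilities converge to those of the blocking plan. The blocking inequalities are strict, so this plan blocks $\mu_M$ for some large $M$, a contradiction. ∎

### C.2 A Room Game with No Stable Schedule

An $(\alpha,k)$-stable schedule remains stable when $\alpha$ increases. We may therefore set
$$P=k-1,\qquad\alpha=P/16,\qquad L=3k.$$
Let $\tau>0$ be sufficiently small in terms of $k$. Put $e_0=0$ and $e_\ell=\tau^{2(L+1-\ell)}$ for $1\le\ell\le L$.

**Agents.** There is a *resident* $o$, and there are disjoint pools $F_1,\dots,F_L$ of $P$ *candidates* each. Set $F_0=F_{L+1}=\emptyset$. Any two candidates are incompatible, and $w_{of}=-\ell$ for $f\in F_\ell$.

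**Homes.** Each $f\in F_\ell$ has a room, her *home*, for which $f$ and the members $f'$ of $F_{\ell-1}$ are eligible. In units of $\tau e_\ell$, its two modes are
$$(b,a_f,a_{f'})=(0,1,-1)\qquad\text{and}\qquad(b,a_f,a_{f'})=(-5/2,4,1).$$
The second mode has the higher score at $\{f\}$. The first has the higher score at $\emptyset$ and at $\{f'\}$.

**The hall.** All agents are eligible for one further room, the *hall*. Its mode $*$ has $b=0$, $a_o=1$, and $a_f=-1$ for every candidate. For $0\le\ell\le L$, its mode $\ell$ has
$$b=-\ell-4-2e_\ell,\qquad a_o=\ell+6,\qquad a_f=\begin{cases}\ell-1+e_\ell&f\in F_{\ell-1},\\ \ell+4e_\ell&f\in F_\ell,\\ \ell+1+e_{\ell+1}&f\in F_{\ell+1},\\0&\text{otherwise.}\end{cases}$$
The maximizing modes are as follows.

- Without $o$, mode $*$ scores at least $-1$, and every other mode scores at most $-2$.
- At $\{o\}$, mode $0$ scores $2$, and every other mode scores less.
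- At $\{o,f\}$ with $f\in F_\ell$, mode $\ell$ scores $2+\ell+2e_\ell$. Mode $\ell-1$ scores at most $2+\ell+e_\ell$, and every other mode scores at most $2+\ell$.

Say that the hall is *at level $\ell$* when its mode is $\ell$. The resident then has utility $6$, and the seated candidate, if any, has utility $4e_\ell$. A candidate alone in the hall has utility $-1$.

Thus $f\in F_\ell$ has positive utility in exactly two situations: she has $4e_\ell$ in the hall with $o$, and $4\tau e_\ell$ in her own home. In both, the following *hand-over property* holds: if a member of $F_{\ell-1}$ takes her place in a deviation, that member obtains one quarter of the utility that $f$ had.

Suppose that $\mu$ is $(\alpha,k)$-stable. Write $\bar u_i$ for expected utilities, $q_\ell$ for the probability of level $\ell$, and $q=\sum_{\ell=0}^Lq_\ell$. In each plan below, members whose action is not specified go outside.

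**Step 1: individual plans.** Every $f\in F_\ell$ has $\bar u_f\ge0$ and never obtains more than $4e_\ell$. She is therefore alone in the hall with probability at most $4e_\ell\le4\tau^2$. If $\ell<L$, she occupies another candidate's home with probability at most $4e_\ell/(\tau e_{\ell+1})=4\tau$.

For small $\tau$, it follows that each home contains nobody other than its owner with probability at least $1/2$. Likewise, with probability at least $1/2$, the hall is empty or contains $o$. A candidate can go home, and the resident can go to the hall, whenever the respective event occurs. Stability gives
$$\bar u_f\ge\frac{\tau e_\ell}{2\alpha}\quad(f\in F_\ell),\qquad\bar u_o=6q\ge\frac1{2\alpha}.\tag{9}$$

**Step 2: the schedule concentrates at the top.** Fix $0\le\ell<L$. Some $f\in F_{\ell+1}$ is in the hall with $o$ with probability at most $q_{\ell+1}/P$, so
$$\bar u_f\le4e_{\ell+1}(q_{\ell+1}/P+\tau).$$
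The group $\{f\}\cup F_\ell$ has at most $k$ members. Its plan tosses a fair coin.

- On heads, if the hall is at level $\ell$, then $f$ enters it and its candidate, if any, leaves.
- On tails, if $\ell\ge1$ and $f$ has positive utility, a uniformly random member of $F_\ell$ takes her place.

By the hand-over property and (9), each $f'\in F_\ell$ obtains in expectation at least
$$\frac{\bar u_f}{8P}\ge\frac{\tau e_{\ell+1}}{16\alpha P}>4\alpha\tau^2e_{\ell+1}=4\alpha e_\ell\ge\alpha\bar u_{f'}.$$
The member required by Definition 1 must therefore be $f$, who obtains $q_\ell e_{\ell+1}/2$. Since $P=16\alpha$, this yields
$$q_\ell\le q_{\ell+1}/2+8\alpha\tau.$$
Summing over $\ell<L$ gives $q-q_L\le q/2+8\alpha\tau L$. By (9), $q\ge1/(12\alpha)$, so $q_L\ge q/3$ for small $\tau$.

**Step 3: the top level is blocked.** The group $\{o\}\cup F_L$ has $k$ members. At level $L$, it tosses a fair coin. On heads, $o$ remains alone in the hall and obtains $L+6$. On tails, a uniformly random member of $F_L$ occupies the hall alone and obtains at least $L$.

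Since $L>36\alpha$, the resident obtains in expectation at least $qL/6>6\alpha q=\alpha\bar u_o$. For small $\tau$, each $f\in F_L$ obtains at least
$$\frac{q_LL}{2P}\ge\frac q2\ge\frac1{24\alpha}>4\alpha\tau^2\ge\alpha\bar u_f.$$
This plan blocks $\mu$, a contradiction. Lemma C.1 now proves Theorem 3.3. ∎

## D Proofs for Sections 4 and 5

### D.1 Proof of Theorem 4.1

For any sequence of gains in $[-G,G]$ on $d$ experts, exponential weights with step size $\beta$ has regret at most $(\ln d)/\beta+\beta G^2T/2$ [8, Theorem 2.2]. There are at most $n^k$ groups. Together with Lemma 3.2, this gives
$$\max_C\sum_tg_C(\pi^t,\bar{\mathbf v}^t)\le\sqrt T+G\sqrt{2Tk\ln n}.\tag{10}$$

We may draw the successive observations of each pair in advance, as an i.i.d. sequence. By a union bound, with probability at least $1-\rho$, the mean of the first $m$ observations is within $b_m$ of $v_{ij}$, for all pairs and all $m\le T$. On this event, $0\le\bar v_{ij}^t-v_{ij}\le2b_m$ after $m\ge1$ observations. Before the first observation, this difference lies in $[0,2]$.

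The quantity $\mathrm{Dev}_C$ is nondecreasing in each $v_{ij}$, so
$$g_C(\pi^t,\mathbf v)\le g_C(\pi^t,\bar{\mathbf v}^t)+\alpha\sum_{i\in C}\sum_{j\sim_{\pi^t}i}(\bar v_{ij}^t-v_{ij}).\tag{11}$$
Every pair in the last sum is observed in round $t$. Over all rounds, that term therefore totals at most
$$\alpha kn\Big(2+2\sum_{m=1}^Tb_m\Big)\le\alpha kn\Big(2+4\sigma\sqrt{2T\ln(n^2T/\rho)}\Big).$$
Adding (10) proves the regret bound. The running time follows from Lemma 3.2.

For the converse, scale the game of Theorem 3.3 into $[-1,1]$. It has no sum-stable schedule, so the continuous function $\mu\mapsto\max_C\mathbb E_\mu[g_C]$ has a positive minimum $c$ on the simplex of schedules. Applying this to the empirical distribution of $\pi^1,\dots,\pi^T$ gives $\mathcal R_T^\alpha\ge cT$. ∎

### D.2 Proof of Theorem 5.1

As in [10], cover all pairs by at most $n$ round-robin matchings. Form each matching $s$ times, stopping if the horizon ends. Every pair then has $2s$ independent reports. With probability at least $1-\rho$, all empirical means are within $b=\sigma\sqrt{\ln(n^2/\rho)/s}$ of the truth.

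Run Algorithm 1 on the remaining rounds, with $\bar v_{ij}$ fixed at the empirical mean plus $b$, clipped to $[-1,1]$. By (10) and (11),
$$\mathcal R_T^\alpha\le Gns+\sqrt T+G\sqrt{2Tk\ln n}+2\alpha knbT.$$
Take $s=1+\lfloor(\sigma T/n)^{2/3}\ln^{1/3}(n^2/\rho)\rfloor$. ∎

### D.3 Proof of Theorem 5.2

**A schedule that does not depend on the utilities.** For $d=(C,\delta)\in\mathcal D$, define a vector indexed by unordered pairs:
$$c^d_{ij}(\pi)=|C\cap\{i,j\}|\,\big(\mathbb 1\{i\sim_{\delta(\pi)}j\}-\alpha\mathbb 1\{i\sim_\pi j\}\big).$$
Then $\|c^d(\pi)\|_1\le G$, and the summand in the theorem is $\langle\mathbf v^t,c^d(\pi^t)\rangle$.

Fix a distribution $y$ on $\mathcal D$. By (7), for every $\mathbf v$ some $\pi$ satisfies $\langle\mathbf v,\sum_dy_dc^d(\pi)\rangle\le0$. So no hyperplane strictly separates the origin from the vectors $\sum_dy_dc^d(\pi)$. Hence there is a schedule $\mu$ such that the vectors $\bar c^{\,d}=\mathbb E_\mu[c^d(\pi)]$ satisfy
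$$\sum_dy_d\,\bar c^{\,d}=0.\tag{12}$$

Let $P_{ij}=\Pr_\mu[i\sim_\pi j]$, and let $\lambda_i$ be the total weight of the plans whose group contains $i$. By (12), the two terms in the definition of $c^d_{ij}$ have the same average $\alpha(\lambda_i+\lambda_j)P_{ij}$. Therefore
$$\sum_dy_d|\bar c^{\,d}_{ij}|\le2\alpha(\lambda_i+\lambda_j)P_{ij}.\tag{13}$$

**The learner.** Put $B=1+\sigma^2$, $\eta=\sqrt{\ln|\mathcal D|/(BT)}/G$ and $\gamma=\eta GB$. We may assume $\eta G\le1/4$, since otherwise the trivial bound $GT$ suffices.

The learner keeps weights $W_d$, initially $1$. In each round it normalizes them to obtain $y$, draws $\pi^t$ from the schedule above, and observes the noisy utilities $V_{ij}$. It then computes
$$x_d=\eta\sum_{i<j}\bar c^{\,d}_{ij}\frac{V_{ij}\mathbb 1\{i\sim_{\pi^t}j\}}{P_{ij}+\gamma},\qquad\zeta_d=\eta\gamma\sum_{i<j}\frac{|\bar c^{\,d}_{ij}|}{P_{ij}+\gamma},$$
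and multiplies $W_d$ by $Q_d=(1+x_d+x_d^2/2)e^{2\zeta_d}>0$. This update combines implicit exploration [18], a variance bonus [2], and Catoni's influence function [7].

**Analysis.** Let $f_d^t=\langle\mathbf v^t,\bar c^{\,d}\rangle$, and let $\mathbb E_t$ condition on the history and $\mathbf v^t$. The estimate of $v^t_{ij}$ inside $x_d$ has bias at most $\gamma/(P_{ij}+\gamma)$ and second moment at most $B/(P_{ij}+\gamma)$. With Cauchy–Schwarz and (13), this gives
$$|\mathbb E_tx_d-\eta f_d^t|\le\zeta_d,\qquad\mathbb E_tx_d^2\le\zeta_d\le\eta G\le\tfrac14,\qquad\sum_dy_d\zeta_d\le2\eta^2G^2B.$$

Since $e^{2\zeta}\le1+3\zeta$ on $[0,1/4]$,
$$\mathbb E_tQ_d\le(1+\eta f_d^t+\tfrac32\zeta_d)(1+3\zeta_d)\le1+\eta f_d^t+7\zeta_d.$$
By (12), $\sum_dy_df^t_d=0$. Hence the final weights satisfy $\mathbb E\sum_dW_d\le|\mathcal D|\exp(14\eta^2G^2BT)$.

Also, $(1+x+x^2/2)^{-1}\le1-x+x^2/2$ for all real $x$, so
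$$\mathbb E_tQ_d^{-1}\le(1-\eta f^t_d+\tfrac32\zeta_d)e^{-2\zeta_d}\le e^{-\eta f_d^t}.$$
Thus $Y_d=\exp(\eta\sum_tf^t_d)/W_d$ has expectation at most $1$. For every $d$, we have $\eta\sum_tf_d^t\le\ln\sum_{d'}Y_{d'}+\ln\sum_{d'}W_{d'}$. Jensen's inequality now gives
$$\mathbb E\max_d\sum_tf^t_d\le\frac{2\ln|\mathcal D|}\eta+14\eta G^2BT=16G\sqrt{BT\ln|\mathcal D|}.$$

Finally, $\langle\mathbf v^t,c^d(\pi^t)\rangle$ lies in $[-G,G]$ and has conditional mean $f_d^t$. By Hoeffding's lemma, replacing the means by the realized values adds at most $G\sqrt{2T\ln|\mathcal D|}$ to the expected maximum. Since $G=O(k^2n)$, the theorem follows. ∎
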